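\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\mar}{mar}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}
\title{Optimal Deterministic Algorithms for Non-monotone Submodular Maximization under Matroid, Knapsack and Packing Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best ratio achievable with polynomially many value queries for non-monotone submodular maximization over a matroid was recently identified as a constant $\chi\in[0.4641,0.4705]$. It can be approached deterministically for one matroid, or for a fixed number of knapsacks. For linear packing constraints with large width, the best deterministic ratio we know of is still $1/6-\eps$.

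We give a deterministic polynomial-time $(\chi-\eps)$-approximation for the multilinear relaxation over \emph{every} solvable down-closed polytope that contains the unit vectors, using only values of the set function. We then obtain a deterministic $(\chi-\eps)$-approximation subject to a matroid, a fixed number of knapsacks, and any number $m$ of packing constraints of width $\Omega(\eps^{-2}\ln m)$, all imposed simultaneously. Both ratios are optimal, even among randomized algorithms. For a single matroid of rank $k$, our algorithm uses $k^{\cO_\eps(1)}n\log n$ value queries, compared with the previous deterministic bound of $n^{\cO_\eps(1)}$.
\end{abstract}

\section{Introduction}

Maximizing a submodular function over a family of feasible sets generalizes cut, coverage and facility location problems. The standard method relaxes the family to a polytope, maximizes the multilinear extension over it, and rounds the result. The extension is estimated by sampling, so the method is randomized. For monotone functions and a matroid it gives the optimal ratio $1-1/e$ \cite{CCPV11}, which was matched deterministically, up to $\eps$, only much later \cite{BF24b}.

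For non-monotone functions, Sun, Zhang, Zhang and Zhang \cite{SZZZ22} designed deterministic algorithms for three kinds of constraints. Their ratios are $0.283-o(1)$ for a matroid, $1/4$ for a knapsack, and $1/6-\eps$ for $m$ packing constraints of width $\Omega(\eps^{-2}\ln m)$. They asked whether deterministic algorithms can do as well as randomized ones.

Chen, Gao, Lin, Sun and Zhang \cite{CGLSZ27} recently characterized the optimal randomized ratio $\chi$. They also attained $\chi-\eps$ deterministically for a matroid and for a fixed number of knapsacks. Their derandomization treats the elements of small probability by a local search inside the matroid, and their reduction from knapsacks to matroids needs the number of rows to be constant. It thus leaves open the packing constraints of \cite{SZZZ22}, their combination with a matroid, and general polytopes.

\subsection{Our Contribution}

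We show that randomness is unnecessary in each of these settings. Throughout, $\eps>0$ is an arbitrary constant.
\begin{itemize}
\item For any solvable down-closed polytope $P$ containing the unit vectors, we deterministically find $y\in P$ whose multilinear value is at least $\chi-\eps$ times the maximum over $P$ (Theorem~\ref{thm:polytope}). The guarantee holds even against the concave closure.
\item For the intersection of a matroid, a fixed number of knapsacks, and $m$ packing constraints of width $\Omega(\eps^{-2}\ln m)$, we give a deterministic $(\chi-\eps)$-approximation (Theorem~\ref{thm:all}). This one algorithm covers all three problems of \cite{SZZZ22} with the optimal ratio. For packing constraints it raises the deterministic ratio from $1/6-\eps$ to more than $0.464$.
\item For a matroid alone, the ratio $\chi-\eps$ is due to \cite{CGLSZ27} and cannot be improved. Here we reduce the bound on value queries to $k^{\cO_\eps(1)}n\log n$ (Theorem~\ref{thm:wide}), which is $n^{1+o(1)}$ when $k=n^{o(1)}$. This bound also allows packing constraints of width $\Omega(\eps^{-2}\ln(m/\eps))$.
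\end{itemize}
Table~\ref{tab:main} places these results next to earlier ones.

The main new ingredient is a treatment of the small coordinates that does not look at the constraint. We represent them by an explicit distribution over sets whose marginals are dominated by the current fractional point. The union of a Poisson number of draws from this distribution is positively correlated, so its value is a lower bound on the multilinear extension. Positive correlation also lets us round the solution deterministically while a pessimistic estimator protects the packing rows.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\hline
Constraint & Reference & Ratio & Value queries & Type\\ \hline\hline
Matroid & Sun et al.\ \cite{SZZZ22} & $0.283-o(1)$ & $\cO(n^2k^2)$ & Det\\
Matroid & Chen et al.\ \cite{CGLSZ27} & $\chi-\eps$ & $\cO_\eps(n^5\log^2n)$ & Rand\\
Matroid & Chen et al.\ \cite{CGLSZ27} & $\chi-\eps$ & $n^{\cO_\eps(1)}$ & Det\\
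Matroid & Theorem~\ref{thm:wide} & $\chi-\eps$ & $k^{\cO_\eps(1)}n\log n$ & Det\\ \hline
Knapsack & Sun et al.\ \cite{SZZZ22} & $1/4$ & $\cO(n^4)$ & Det\\
$\cO(1)$ knapsacks & Chen et al.\ \cite{CGLSZ27} & $\chi-\eps$ & $n^{\cO_\eps(1)}$ & Det\\
Packing & Sun et al.\ \cite{SZZZ22} & $1/6-\eps$ & $\cO(n^2)$ & Det\\
All of the above at once & Theorem~\ref{thm:all} & $\chi-\eps$ & $n^{\cO_\eps(1)}$ & Det\\ \hline
Polytope (fractional) & Theorem~\ref{thm:polytope} & $\chi-\eps$ & $n^{\cO_\eps(1)}$ & Det\\ \hline
\end{tabular}
\caption{Deterministic (Det) and randomized (Rand) guarantees for non-monotone objectives. Packing constraints are assumed to have large width.}
\label{tab:main}
\end{table}

\subsection{Related Work}

Among randomized algorithms, the ratio $0.401$ of Buchbinder and Feldman \cite{BF24a} was raised to $4/9-\eps$ by Aggarwal and Lu \cite{AL26} and to $2\sqrt3-3-\eps$ by Aggarwal and Du \cite{AD26}. Both papers bound the optimum by the value of a candidate plus a linear term, and remove that term by online linear optimization. We use the same outer loop. The hardness bound was lowered to $8/17$ \cite{FK26} and to about $0.47044$ \cite{AL26} before \cite{CGLSZ27} closed the gap.

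For deterministic algorithms on a matroid, the ratio of \cite{SZZZ22} was followed, up to $\eps$, by $0.305$ \cite{CNPK24}, $1/e$ \cite{BF25}, $0.385$ \cite{CGLSZ26}, $0.401$ \cite{CLSZ26} and $\chi$ \cite{CGLSZ27}.

The closest work is \cite{CGLSZ27}, and we keep its architecture. This consists of finite linear programs with two tables, an omitted range between large and small coordinates, directions built from dual multipliers and prefix differences, and a potential for the small coordinates in the spirit of \cite{FW14}. Section~\ref{sec:tools} proves the versions of their tools that we need, and we claim no novelty for its ideas. The sample space there goes back to Adamczyk, Ueltzen and Vondr\'ak \cite{AUV26}. Our splitting procedures descend from the Split algorithm of \cite{BF25} and the explicit distributions of \cite{BF18}. Our rounding combines the pipage order of \cite{BF25} with concave pessimistic estimators \cite{HO14}. Randomized rounding for a matroid with additional linear constraints appears in \cite{CVZ10}.

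\subsection{Organization}

Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:tools} develops the two tools. Section~\ref{sec:polytope} treats general polytopes. Section~\ref{sec:sets} treats matroid, packing and knapsack constraints. Section~\ref{sec:end} lists open problems.

\section{Preliminaries}\label{sec:pre}

Let $N$ be a ground set of $n\ge2$ elements. A function $f:2^N\to\mathbb R$ is \emph{submodular} if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$. Our objective $f$ is non-negative and submodular, and it is given by a value oracle. We write $f(S\mid T)=f(S\cup T)-f(T)$, $x(S)=\sum_{u\in S}x_u$ and $t^+=\max\{t,0\}$. The vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere.

For a random set, or its distribution, $\mar(\cdot)$ is the vector of inclusion probabilities. The set $\mathsf R(y)$ contains each $u$ independently with probability $y_u$, and $F(y)=\E f(\mathsf R(y))$ is the \emph{multilinear extension}. A function on a box is \emph{DR} if its increments in each coordinate are non-increasing in all coordinates. DR functions are concave along non-negative directions, and $F$ is DR.

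\begin{definition}[Constraints]
A polytope $P\subseteq[0,1]^N$ is \emph{down-closed} if $\zero\le y\le x\in P$ implies $y\in P$, and \emph{solvable} if linear functions can be maximized over it in polynomial time. A matroid $\cM$ is given by an independence oracle, and $P(\cM)$ is its independent set polytope. \emph{Packing constraints} have the form $A\one_S\le b$ with $A\ge0$ and $b>0$. Row $i$ has \emph{width} $W_i=b_i/\max_uA_{iu}$, and the system has width $W=\min_iW_i$. A \emph{knapsack} is a row of arbitrary width.
\end{definition}

\begin{definition}[The constant $\chi$ \cite{CGLSZ27}]\label{def:chi}
Let $q\in(\mathbb Q\cap(0,1))^j$. A \emph{balanced test} for $q$ is a polynomial $J(u,v)$ with rational coefficients that is positive on $[0,1]^{2j}$, has only negative Hessian entries there, and satisfies
\[
(1-q_i)\,\partial_{u_i}J(w,w)=q_i\,\partial_{v_i}J(w,w)\qquad\text{for all $i$ and all $w\in[0,1]^j$.}
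\]
The constant $\chi$ is the infimum of $\max_{\zero\le w\le q}J(w,w)/J(\one,\zero)$ over all $j$, $q$ and $J$.
\end{definition}

Given an order on the ground set of a submodular function $\varphi$, the \emph{greedy vector} has entries $b_u=\varphi(u\mid\text{predecessors of }u)$. The Lov\'asz extension is $\hat\varphi(y)=\varphi(\emptyset)+\max_b\ip by$, the maximum being over all greedy vectors.

\begin{lemma}[\cite{Lov83}; see also \cite{BFNS14}]\label{lem:lovasz}
Let $\varphi\ge0$ be submodular on a set $X$.
\begin{enumerate}
\item[(a)] Every greedy vector satisfies $\varphi(X)-\varphi(X\setminus S)\le b(S)\le\varphi(S)-\varphi(\emptyset)$ for all $S$. Hence $\|b\|_1\le2\max\varphi$.
\item[(b)] The maximum defining $\hat\varphi(y)$ is attained by ordering the elements by non-increasing $y_u$.
\item[(c)] If $\mar(S)=y$, then $\E\varphi(S)\ge\hat\varphi(y)\ge(1-\|y\|_\infty)\varphi(\emptyset)$. The first inequality is tight when $S$ is supported on a chain.
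\end{enumerate}
\end{lemma}

\begin{definition}[Associated Set]
A random set is \emph{associated} if all its membership indicators are non-decreasing functions of one family of independent real random variables.
\end{definition}

\begin{lemma}\label{lem:assoc}
Let $R$ be associated, and let $R'$ be obtained by redrawing the membership of one element $u$ independently, with the same probability. Then $R'$ is associated and $\E f(R')\ge\E f(R)$. In particular, $F(\mar(R))\ge\E f(R)$.
\end{lemma}
\begin{proof}
We have $f(R)=f(R-u)+\one[u\in R]\,f(u\mid R-u)$. The indicator is non-decreasing in the underlying variables, and the marginal value is non-increasing. By Harris' inequality \cite{EPW67}, their covariance is non-positive. Redrawing all elements in turn gives the last claim.
\end{proof}

Arithmetic on oracle values has unit cost. Exponentials, logarithms and Gaussian integrals are needed only to polynomially many bits. Finitely many rational constants that depend only on $\eps$ are built into the algorithms.

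\section{A Finite Certificate and a Small Sample Space}\label{sec:tools}

\subsection{The Certificate}

We first turn Definition~\ref{def:chi} into a finite linear inequality. Fix $d\ge1$, put $p_i=i/(d+1)$ for $i\in[d]$, and let $L$ be a multiple of $d+1$. A \emph{table} is a pair of real functions $U,Q$ of $(a,b,s)$, where $a,b\in\{0,\frac1L,\dots,1\}^d$ and $s\in\{0,\frac1L,\dots,L\}$.

In the application, $a_i$ and $b_i$ are the probabilities of the optimal and non-optimal elements in class $i$. The variable $s$ is the amount taken of the small coordinates, and $Q$ is the gain from adding the optimal elements with small coordinates.

Put $h(z,s)=U(z,z,s)$ and $\cG=\{\frac1L,\dots,1-\frac1L\}^d$. A \emph{candidate} is a point $z\in\cG$ with $z\le p$. Consider the following linear conditions.
\begin{itemize}
\item[(C1)] $U\ge0$. All pure and mixed second differences of $U$ and of $U+Q$ are non-positive, and so are all first differences of $Q$.
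\item[(C2)] $Q(\one,\one,L)\ge0$.
\item[(C3)] For all $s$ and $i$, whenever $z$ and $z-e_i/L$ lie in $\cG$,
\begin{align*}
U(z+e_i/L,z,s)-h(z,s)&\le p_i\,\bigl(h(z,s)-h(z-e_i/L,s)\bigr),\\
U(z,z+e_i/L,s)-h(z,s)&\le(1-p_i)\bigl(h(z,s)-h(z-e_i/L,s)\bigr).
\end{align*}
\item[(C4)] $Q(z,z,s)\le L\bigl(h(z,s+1/L)-h(z,s)\bigr)$ for $z\in\cG$ and $s<L$.
\end{itemize}
The next lemma is our counterpart of \cite[Theorem 22]{CGLSZ27}.

\begin{lemma}\label{lem:table}
Let $0<\alpha<\chi$. If $L$ is large enough in terms of $\alpha$ and $d$, then every table satisfying (C1)--(C4) has a candidate $z$ with $h(z,1)\ge\alpha\,(U+Q)(\one,\zero,0)$.
\end{lemma}
\begin{proof}
Suppose there are counterexamples with $L\to\infty$. Scale each so that $(U+Q)(\one,\zero,0)=1$. Then $h(z,1)<\alpha$ for all candidates. We construct balanced tests showing that $\chi\le\alpha$.

\textbf{Step 1: passing to a limit.} Conditions (C1) and (C2) give $Q\ge0$. Interpolate each table multilinearly within the grid cells. Then $U$ and $U+Q$ are DR, and $Q$ is non-increasing. We have $U(p,p,1)<1$, and (C4) and concavity give $Q(p,p,1)\le h(p,1)-h(p,0)<1$. Since $U+Q$ is non-negative and concave in each variable, it follows that
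\[
(1-s/L)\prod_ia_i(1-b_i)\le(U+Q)(a,b,s)\le\cO_d(1+s).
\]
Separate concavity now makes the functions uniformly Lipschitz on compact subsets of $(0,1)^{2d}\times(0,\infty)$. So a subsequence converges locally uniformly on this set. The limit, still denoted by $U,Q,h$, has the following properties. In (ii) and (iii), $t>0$ is any step that stays in the domain; these two follow from (C3), (C4) and concavity.
\begin{itemize}
\item[(i)] $U,Q\ge0$, both $U$ and $U+Q$ are DR, and $Q$ is non-increasing.
\item[(ii)] $U(z+te_i,z,s)-h(z,s)\le p_i(h(z,s)-h(z-te_i,s))$, and likewise for $U(z,z+te_i,s)$ with $1-p_i$ in place of $p_i$.
\item[(iii)] $Q(z,z,s)\le(h(z,s)-h(z,s-t))/t$.
\item[(iv)] $U+Q\ge\prod_ia_i(1-b_i)$. Also $h(z,s)\le\beta\alpha$ whenever $\beta\ge1$, $z\le\beta p$ and $s\le\beta$.
\end{itemize}
For the last claim, $h$ is non-negative and concave in $s\in(0,\infty)$, hence non-decreasing in $s$. This gives the case $\beta=1$, and concavity along rays from the origin gives the rest.

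\textbf{Step 2: removing the dependence on large $s$.} Fix a small $\eta>0$ and restrict $y=(a,b)$ to $[\eta,1-\eta]^{2d}$. Put $w_i=p_ia_i+(1-p_i)b_i$ and $\Xi(y)=d+1-\sum_iw_i\in[1,d+1]$.

Let $c(y)=\lim_{s\to\infty}U(y,s)/s$. This function is non-negative, continuous and DR, and it satisfies (ii). It is non-increasing, because $U(y,s)-U(y,1)$ is non-increasing in $y$ for $s>1$. As $(U+Q)/s$ has the same limit, $c$ is a lower bound on every $s$-slope of $U$ and of $U+Q$. By (iii), $(Q(z,z,s)-c(z,z))^+$ decreases to $0$. Dini's theorem therefore gives $S\ge2$ with $Q(z,z,S)\le c(z,z)+\eta$ for all $z$.

For small $\kappa>0$, let $\omega(s)=\min\{1,(1-\kappa(s-S))^+\}$ and $\bar s=\min\{s,S\}$. Replace $U$ and $Q$ by
\[
U(y,\bar s)+c(y)\int_{\bar s}^s\omega^2+\eta\,\Xi(y)\int_0^s\omega
\qquad\text{and}\qquad \omega(s)^2Q(y,\bar s).
\]
For fixed $s$, the new $U$ and $U+Q$ are DR in $y$. For $s>S$ their $s$-slopes are
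\[
\omega^2c+\omega\eta\,\Xi\qquad\text{and}\qquad\omega^2c+\omega\cdot\bigl(\eta\,\Xi-2\kappa Q(y,S)\bigr).
\]
Since $Q(\cdot,S)$ is Lipschitz, the last bracket is non-negative and non-increasing in $y$ when $\kappa$ is small. Both slopes are then non-increasing in $(y,s)$, and neither jumps up at $s=S$. Thus (i) still holds. Property (ii) holds term by term. Property (iii) holds because $\omega^2Q(z,z,S)\le\omega^2c+\omega\eta\,\Xi$. For $s\le2$ we have only added $\cO_d(\eta)$ to $U$. For $s\ge S+1/\kappa$ we now have $Q=\partial_sU=0$.

\textbf{Step 3: smoothing.} By \emph{diagonal averaging} we mean replacing a function by its average at $(a+\zeta,b+\zeta,s+\zeta_0)$, where $(\zeta,\zeta_0)$ has a fixed smooth density supported in $[-\eta/4,\eta/4]^{d+1}$. Apply it to $U$ and $Q$. This preserves (i)--(iii) and makes $h$ smooth. Define $\bar Q=\max\{Q,\partial_s^+U\}$, using the right derivative. This function is non-increasing, and $\bar Q(z,z,s)=\partial_sh(z,s)$ by (iii).

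Next convolve $U,Q,\bar Q$ with a smooth density supported in $[-\sigma,\sigma]^{2d+1}$, where $\sigma\le\eta/4$. The points averaged at $(z,z,s)$ lie between the diagonal points $(z,z,s)\pm\sigma\one$. Monotonicity of increments and (ii) therefore give, at $(z,z,s)$ and with $h$ as before this convolution,
\begin{gather*}
\partial_{a_i}U\le p_i\partial_ih+\cO(\sigma),\qquad \partial_{b_i}U\le(1-p_i)\partial_ih+\cO(\sigma),\qquad (\partial_{a_i}+\partial_{b_i})U\ge\partial_ih-\cO(\sigma),\\
\bar Q=\partial_sh+\cO(\sigma),\qquad\partial_sU=\partial_sh+\cO(\sigma).
\end{gather*}
The implied constants do not depend on $\sigma$. Put $\mathsf D_i=(1-p_i)\partial_{a_i}-p_i\partial_{b_i}$. The functions
\begin{equation}\label{eq:imbalance}
(\mathsf D_iU)(z,z,s)\quad(i\in[d])\qquad\text{and}\qquad(\bar Q-\partial_sU)(z,z,s)
\end{equation}
are thus uniformly $\cO(\sigma)$. After one more diagonal averaging of $U,Q,\bar Q$, they are $\cO(\sigma)$ in the $C^2$ norm.

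Finally substitute $2\eta\one+(1-4\eta)y$ for $y$ and $s+\eta$ for $s$. We obtain smooth functions on $[0,1]^{2d}\times[0,\infty)$ that satisfy (i) and the $C^2$ bound on \eqref{eq:imbalance}, with $\bar Q\ge Q$ non-increasing. For $s\ge S':=S+1/\kappa+1$ we have $Q=\bar Q=\partial_sU=0$. By (iv), if $\sigma$ is small, then
\begin{equation}\label{eq:values}
(U+Q)(\one,\zero,0)\ge1-\cO_d(\eta),\qquad U(z,z,s)\le\alpha+\cO_d(\eta)\quad(z\le p,\ s\le1).
\end{equation}

\textbf{Step 4: building a balanced test.} For small $\tau>0$ and $t\in[0,1]$, let
\[
J_0(y,t,s)=U+tQ+\tau(1-e^{-t/\tau})(\bar Q-Q)\ \ge0 .
\]
The derivative $\partial_tJ_0=(1-e^{-t/\tau})Q+e^{-t/\tau}\bar Q$ is non-increasing in every variable. All remaining second derivatives are at most $\tau\|\bar Q-Q\|_{C^2}$.

For a small rational $q_0\le1/2$, regard $u_0=t$ and $v_0=q_0s/(1-q_0)\in[0,1]$ as an additional pair of variables, and let $q=(q_0,p)$. Put $r=t+s$ and $\mathsf D_0=\partial_t-\partial_s$. The diagonal consists of the points $(w,w,q_0r,(1-q_0)r)$, and such a point lies below $q$ exactly when $w\le p$ and $r\le1$. Balance for $q$ means that $\mathsf D_0,\dots,\mathsf D_d$ vanish on the diagonal.

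Let $E_i(w,r)$ be the value of $\mathsf D_iJ_0$ at this diagonal point, and define
\begin{align*}
J_1&=J_0-\sum_{i=1}^dE_i(w,r)(a_i-b_i)-E_0(w,r)(t-q_0r),\\
J&=J_1+\eta\Bigl(1+d^2-\bigl(\textstyle\sum_iw_i\bigr)^2+(1-e^{-r})\,\Xi\Bigr).
\end{align*}
Every $\mathsf D_i$ annihilates $w$ and $r$, so $J_1$ and $J$ are exactly balanced.

For $r\ge2S'$ we have $E_0=0$, and neither the other $E_i$ nor $J_1$ depend on $t$ or $s$. As $q_0\to0$, the $E_i$ converge in $C^2$ to the functions \eqref{eq:imbalance}. Choosing $\sigma$, then $\tau$, then $q_0$ small, we can therefore bound $|J_1-J_0|$ and all second derivatives of $J_1$ in $(y,t,s)$ from above by any prescribed positive number.

The term added to $J_1$ lies between $\eta$ and $\cO_d(\eta)$, and all its second derivatives are negative. They are at most $-\eta e^{-2S'}/(d+1)^2$ when $r\le2S'$, and those involving only $y$ obey this bound everywhere. The number $S'$ does not depend on $\sigma,\tau,q_0$. So we can make $J$ positive with only negative Hessian entries. By \eqref{eq:values}, for small $q_0$ its ratio in Definition~\ref{def:chi} is at most $\alpha+\cO_d(\eta)$.

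To get a polynomial, approximate $J$ in $C^3$ by a rational polynomial in the variables $(u,v)$, and restore balance by the same subtraction that defined $J_1$. The subtracted term is a rational polynomial of arbitrarily small $C^2$ norm, so the strict inequalities survive. Hence $\chi\le\alpha+\cO_d(\eta)$ for every small $\eta$, a contradiction.
\end{proof}

Write each inequality of (C1)--(C4) as $\mathrm{exc}_j(U,Q)\le0$, and call the linear form $\mathrm{exc}_j$ its \emph{excess}. By Lemma~\ref{lem:table} and Motzkin's transposition theorem, there are rational multipliers $\lambda_j\ge0$ such that \emph{every} table satisfies
\begin{equation}\label{eq:dual}
\alpha\,(U+Q)(\one,\zero,0)\le\max_{z\text{ candidate}}h(z,1)+\sum_j\lambda_j\,\mathrm{exc}_j(U,Q).
\end{equation}

\subsection{The Sample Space}

The second tool evaluates a multilinear extension at points away from the boundary of the cube. We use the following Gaussian comparison \cite{MS00}. Let $Y,Y'$ be centered Gaussian vectors with equal variances and $\mathrm{Cov}(Y)\le\mathrm{Cov}(Y')$ entrywise. Then $\E\psi(Y)\ge\E\psi(Y')$ for every bounded measurable $\psi$ with $\psi(y)+\psi(y')\ge\psi(y\vee y')+\psi(y\wedge y')$.

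\begin{lemma}[after \cite{AUV26,CGLSZ27}]\label{lem:space}
For $\eta\in(0,1/2)$ and a non-empty finite set $D$, there is a random vector $\theta\in[0,1]^D$ with the following properties. For all $z\in[\eta,1-\eta]^D$, the set $\tilde R(z)=\{u:\theta_u\le z_u\}$ is associated and $\|\mar(\tilde R(z))-z\|_\infty\le\eta$. Moreover,
\[
|\E\varphi(\tilde R(z))-\Phi(z)|\le\eta\max\varphi
\]
for every submodular $\varphi\ge0$ on $D$, with multilinear extension $\Phi$. For any $\zeta\in(0,1/2)$, an explicit distribution within total variation distance $\zeta$ of that of $\theta$ can be computed in time $(|D|/\zeta)^{\cO_\eta(1)}$.
\end{lemma}
\begin{proof}
Assume $\max\varphi=1$, and let $\rho>0$ be small in terms of $\eta$. Consider words of length $t=\lceil2\rho^{-2}\ln(2|D|)\rceil$ over $\lceil2/\rho\rceil$ letters. By Hoeffding's inequality, a random word agrees with a fixed one in more than $\rho t$ positions with probability at most $1/(2|D|)$. Exhaustive search thus finds, one at a time, $|D|$ words with pairwise agreement at most $\rho t$. Their normalized incidence vectors $v_u$ are non-negative unit vectors of dimension $M=\cO_\rho(\log 2|D|)$, with pairwise inner products at most $\rho$.

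Let $g,g'\in\mathbb R^M$ and $G\in\mathbb R$ be independent standard Gaussians, and let $\mathsf N$ be the normal distribution function. Obtain $\xi$ by rounding each coordinate of $\sqrt{1-\rho}\,g+\sqrt\rho\,g'$ to an adjacent multiple of $\rho^2$, independently and without bias. Put $\theta_u=\mathsf N(\ip{v_u}{\xi})$. Then $\tilde R(z)$ is non-decreasing in the independent coordinates of $-\xi$.

Let $Y_u=\sqrt{1-\rho}\,\ip{v_u}g+\sqrt\rho\,G$ and $R_Y=\{u:\mathsf N(Y_u)\le z_u\}$, so that $\mar(R_Y)=z$. Condition on $g$. The rounding error in $\ip{v_u}\xi$ has variance at most $\rho^4$, so it exceeds $\rho^{3/2}$ in absolute value with probability at most $\rho$. The density of $\sqrt\rho\,\ip{v_u}{g'}$ is at most $\rho^{-1/2}$. Hence the conditional marginals of $\tilde R(z)$ and $R_Y$ differ by at most $2\rho$. Given $g$, the set $R_Y$ is supported on a chain. Lemma~\ref{lem:lovasz}(a,c) now yields $\E\varphi(\tilde R(z))\ge\E\varphi(R_Y)-4\rho$.

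The correlations of $Y$ are at most $2\rho$. Comparing $Y$ with the vector whose correlations all equal $2\rho$ gives
\[
\E\varphi(R_Y)\ge\E\Phi(z^G),\qquad z^G_u=\mathsf N\Bigl(\frac{\mathsf N^{-1}(z_u)-\sqrt{2\rho}\,G}{\sqrt{1-2\rho}}\Bigr).
\]
As $\rho\to0$, $\E\|z^G-z\|_\infty\to0$ uniformly in $D$ and $z$. In the other direction, Lemma~\ref{lem:assoc} gives $\E\varphi(\tilde R(z))\le\Phi(\mar(\tilde R(z)))$, and these marginals are within $2\rho$ of $z$.

On $[\eta/2,1-\eta/2]^D$, concavity along $\one_S$ gives $|\ip{\nabla\Phi}{\one_S}|\le2/\eta$ for every $S$. Therefore $|\Phi(z')-\Phi(z)|\le(4/\eta)\|z'-z\|_\infty$ for every $z'\in[0,1]^D$. The claimed bounds follow for small $\rho$.

Finally, $\Pr[\|\xi\|_1>B]\le e^{-B}(\E e^{|\xi_1|})^M\le\zeta/2$ for some $B=\cO(M+\log(1/\zeta))$. There are $2^{\cO_\rho(B)}$ lattice points of norm at most $B$. We list them and approximate their probabilities, which are products of one-dimensional Gaussian integrals.
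\end{proof}

\section{Deterministic Approximation for Down-Closed Polytopes}\label{sec:polytope}

From now on $\eps\le1/100$, $1/\eps$ is an integer, and $\alpha\in(\chi-\eps,\chi)$ is rational. Let $P$ be a solvable down-closed polytope containing the unit vectors. Let $k$ be an integer with $2\le k\le n$ and $\|x\|_1\le k$ on $P$. Define
\[
V=\max\{\E f(O):\mar(O)\in P\},\qquad V_0=\max_{|S|\le1}f(S).
\]
Thus $V$ is the maximum of the concave closure of $f$ over $P$, and $V\ge\max_PF$. Every marginal value is at most $V_0$, so $V_0\le V\le(k+1)V_0$. Mixing a random set with $\emptyset$ shows that
\begin{equation}\label{eq:scale}
\E f(S)\le cV\qquad\text{whenever $c\ge1$ and $\mar(S)\in cP$.}
\end{equation}

\subsection{The Splitting Algorithm}

Given $d$, fix $L\ge2/\eps^3$ and multipliers for which \eqref{eq:dual} holds, and put $\ell=L-1$. Let $K$ be a large multiple of $d+1$. A point $x\in P$ is \emph{$(d,K)$-gapped} if each coordinate is either one of $p_1,\dots,p_d$ or at most $1/K$. For such a point, write $B_i=\{u:x_u=p_i\}$, $D=\bigcup_iB_i$ and $Z=N\setminus D$.

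\begin{definition}[Splitter]
A \emph{splitter} receives a $(d,K)$-gapped point $x$ and a submodular $\varphi\ge0$ on $Z$ such that $\E\varphi(J)\le V$ whenever $\mar(J)\in2P$. Provided $K$ is large enough in terms of $\eps,d,L$, it returns an explicit distribution $\nu$ on subsets of $Z$ such that
\begin{itemize}
\item[(S1)] $\ell\mar(\nu)\le\one/K$ and $x_D+\ell\mar(\nu)\in(1+2\eps)P$;
\item[(S2)] $\ip\gamma x\le\ell\E_{J\sim\nu}\varphi(J\mid\emptyset)+20V/K$, where $\gamma_u=\E_{J\sim\nu}[\varphi(u\mid J)^+]$ on $Z$ and $\gamma_u=0$ on $D$.
\end{itemize}
\end{definition}

Condition (S2) says that one draw from $\nu$ is worth a $1/\ell$ share of the first-order gain that $x$ still offers after the draw. Algorithm~\ref{alg:split} achieves this without consulting $P$.

\begin{algorithm}[ht]
\caption{Fractional Split}\label{alg:split}
\begin{algorithmic}[1]
\State \textbf{Input} $x,\varphi$. Let $\nu$ be the point mass on $\emptyset$.
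\For{each $u\in Z$}
\State Sort the sets $J$ in the support of $\nu$ by non-increasing $\varphi(u\mid J)$.
\State Select the first $x_u/\ell$ units of probability, dividing at most one atom.
\State Add $u$ to each selected $J$ with $\varphi(u\mid J)>0$.
\EndFor
\State \Return $\nu$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:split}
Algorithm~\ref{alg:split} is a splitter for every $P$. Its output has at most $n+1$ atoms.
\end{lemma}
\begin{proof}
Each iteration creates at most one atom. We have $\ell\mar(\nu)\le x_Z$, which gives (S1). The iteration of $u$ raises $\E_\nu\varphi$ by at least $(x_u/\ell)\E_\nu[\varphi(u\mid J)^+]$, evaluated at the start of that iteration. The sets only grow afterwards, so this is at least $x_u\gamma_u/\ell$. Summing over $u$ gives (S2).
\end{proof}

\subsection{Computing a Direction}

Fix a $(d,K)$-gapped point $x$. We look for a solution of value $v$ and a vector $g$ such that any much better solution is positively correlated with $g$, relative to $x$.

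Apply Lemma~\ref{lem:space} to $D$ with $\eta=\zeta=1/(2K)$, taking $\tilde R=\emptyset$ if $D$ is empty. The algorithm computes expectations over $\tilde R$ using the explicit distribution. We identify $z\in\cG$ with the vector on $D$ that equals $z_i$ on $B_i$. For a distribution $\mu$ on subsets of $Z$, let $J^r$ be the union of $r$ independent draws from $\mu$.

Denote the multipliers of (C2), (C3) and (C4) by $\lambda^0$, by $\lambda'_{z,r,i}$ and $\lambda''_{z,r,i}$, and by $\lambda_{z,r}$, where $r=sL$. Let $\bar\lambda=1+\sum_j\lambda_j$ and $C=d+4L+3$, and define
\[
\varphi_\mu(S)=\sum_{z\in\cG}\sum_{r=0}^{L^2-1}\lambda_{z,r}\E f(\tilde R(z)\cup J^r\cup S)\qquad(S\subseteq Z).
\]
Algorithm~\ref{alg:dir} first chooses $\mu$ and then assembles $g$. Vectors are extended by zeros where necessary. A greedy vector on the small coordinates, as in line~\ref{line:top}, is also used in \cite{AD26}.

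\begin{algorithm}[ht]
\caption{Direction}\label{alg:dir}
\begin{algorithmic}[1]
\State \textbf{Input} a $(d,K)$-gapped $x\in P$. Let $\mu_0$ be the point mass on $\emptyset$.
\For{$t=0$ to $K^2-1$}
\State $\nu_t\gets\mathrm{Splitter}(x,\varphi_{\mu_t}/(\bar\lambda C))$ and $\mu_{t+1}\gets(1-1/K)\mu_t+\nu_t/K$.
\EndFor
\State Let $(\mu,\nu)$ be the pair $(\mu_t,\nu_t)$ minimizing $\E_{\nu_t}\varphi_{\mu_t}-\E_{\mu_t}\varphi_{\mu_t}$.
\State $\gamma_u\gets\E_{J\sim\nu}[\varphi_\mu(u\mid J)^+]$ for $u\in Z$.
\State Let $b^0$ be the greedy vector of $\psi(S)=\E f(D\cup J^{L^2}\cup S)$ on $Z$, ordered by non-increasing $x_u$.\label{line:top}
\State Raise every entry of $b^0$ below $-\psi(\emptyset)-kV_0$ to that value.\label{line:clip}
\State Let $b^{z,r,i}$ be a greedy vector of $S\mapsto\E f\bigl(\tilde R(z-\one_{B_i\setminus S}/L)\cup J^r\bigr)$ on $B_i$, for each index of (C3).
\State $g\gets\gamma-\lambda^0b^0+\sum_{z,r,i}(\lambda'_{z,r,i}-\lambda''_{z,r,i})\,b^{z,r,i}$.
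\State Let $z^*$ be the candidate maximizing $\E f(\tilde R(z)\cup J^L)$, and let $v$ be this maximum.
\State \Return $g$, $v$ and $(z^*,\mu)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:dir}
If $K$ is large enough in terms of $\eps$ and $d$, the output of Algorithm~\ref{alg:dir} has the following properties.
\begin{enumerate}
\item[(a)] For every random set $O$ with $o=\mar(O)\in P$ and $|O|\le k$ almost surely,
\[ \alpha\E f(O)\le v+\ip g{o-x}+\eps V. \]
\item[(b)] $\|g\|_\infty=\cO_{\eps,d}(kV_0)$.
\item[(c)] The pair $(z^*,\mu)$ determines an associated set $R$ with $\mar(R)\in(1-2\eps)P$ and $\E f(R)\ge(1-8\eps)v-\eps V$.
\end{enumerate}
\end{lemma}
\begin{proof}
In this proof the implied constants depend on $d$, $L$ and $\bar\lambda$, but not on $K$.

Consider a union of a subset of $D$, at most $L^2$ draws from distributions satisfying (S1), and a random set with marginals in $2P$. Since $\one_D\le(d+1)x$ and $L^2/\ell\le2L$, its marginals lie in $CP$. By \eqref{eq:scale}, its expected value is at most $CV$. Condition (S1) is convex and holds for $\mu_0$. By induction, every call to the splitter is legitimate and every $\mu_t$ satisfies (S1). Also, by Lemma~\ref{lem:space}, exchanging $\tilde R$ and $\mathsf R$ in the expectations below costs $\cO(V/K)$.

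\textbf{The choice of $\mu$.} Define the potential
\[
\Pi(\mu)=\sum_{z,r}\frac{\lambda_{z,r}}{r+1}\E f(\tilde R(z)\cup J^{r+1})\ \in[0,\bar\lambda CV].
\]
The derivative of $\Pi((1-\tau)\mu_t+\tau\nu_t)$ at $\tau=0$ is $\Delta_t=\E_{\nu_t}\varphi_{\mu_t}-\E_{\mu_t}\varphi_{\mu_t}$. Each expectation in $\Pi$ is a polynomial in $\tau$ of degree at most $L^2$, with Bernstein coefficients in $[0,CV]$. So the second derivative is $\cO(V)$ on $[0,1]$, and $\Pi(\mu_{t+1})-\Pi(\mu_t)\ge\Delta_t/K-\cO(V/K^2)$. Summing over the $K^2$ steps gives $\min_t\Delta_t\le\cO(V/K)$. Thus, with $\varphi=\varphi_\mu$,
\begin{equation}\label{eq:stationary}
\E_\nu\varphi(J\mid\emptyset)\le\E_\mu\varphi(J\mid\emptyset)+\cO(V/K).
\end{equation}

\textbf{The table.} Take $O$ independent of all draws and put $O_Z=O\cap Z$. Given $O$, let $R_{a,b}\subseteq D$ contain each $u\in B_i$ independently, with probability $a_i$ if $u\in O$ and $b_i$ otherwise. Define
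\[
U(a,b,s)=\E f(R_{a,b}\cup J^{sL}),\qquad(U+Q)(a,b,s)=\E f(R_{a,b}\cup J^{sL}\cup O_Z).
\]
Then $(U+Q)(\one,\zero,0)=\E f(O)$. The set $R_{z,z}$ is distributed as $\mathsf R(z)$ and is independent of $O$. In particular $h(z,1)\le v+\cO(V/K)$ for every candidate. We now bound the excesses in \eqref{eq:dual}.

\emph{Condition (C1).} Clearly $U\ge0$. Every difference involving $a$ or $b$ has the required sign by submodularity. For the differences in $s$ alone, let $J\sim\mu$ be independent of the random sets $X$ and $J'$. Submodularity and Lemma~\ref{lem:lovasz}(c) give
\[
\E\bigl[f(X\cup J)+f(X\cup J')-f(X\cup J\cup J')\bigr]\ge\E f(X\cup(J\cap J'))\ge(1-1/K)\E f(X).
\]
Take $J'$ to be another draw for the second differences, and $J'=O_Z$ for the first differences of $Q$. Each excess is then at most $CV/K$.

\emph{Condition (C2).} Lemma~\ref{lem:lovasz}(b,c) gives $\ip{b^0}x\ge-\psi(\emptyset)/K$ before line~\ref{line:clip}, and hence also after it. Moreover, $b^0(S)\le\psi(S)-\psi(\emptyset)$ whenever $|S|\le k$. If $S$ contains no raised entry, this is Lemma~\ref{lem:lovasz}(a). Otherwise $b^0(S)\le-\psi(\emptyset)$, as all entries are at most $V_0$. Therefore
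\[
-Q(\one,\one,L)\le-\ip{b^0}o\le-\ip{b^0}{o-x}+CV/K.
\]

\emph{Condition (C3).} Fix $(z,r,i)$, let $b=b^{z,r,i}$, and let $\Phi(y)=\E f(\mathsf R(y)\cup J^r)$. For $S\subseteq B_i$, concavity, Lemma~\ref{lem:space} and Lemma~\ref{lem:lovasz}(a) give
\[
\Phi(z+\one_S/L)-\Phi(z)\le\Phi(z)-\Phi(z-\one_S/L)\le b(S)+\cO(V/K).
\]
Also $h(z,r/L)-h(z-e_i/L,r/L)=b(B_i)\pm\cO(V/K)$, and $p_ib(B_i)=\ip bx$. Take $S=B_i\cap O$ and $S=B_i\setminus O$ and average over $O$. Up to $\cO(V/K)$, the two excesses are at most $\ip b{o-x}$ and $-\ip b{o-x}$ respectively.

\emph{Condition (C4).} Up to $\cO(V/K)$, the weighted sum of these excesses equals
\[
\E\varphi(O_Z\mid\emptyset)-L\E_\mu\varphi(J\mid\emptyset).
\]
Let $J\sim\nu$ be independent of $O$. Using in turn Lemma~\ref{lem:lovasz}(c), submodularity, (S2) and \eqref{eq:stationary},
\begin{align*}
\E\varphi(O_Z\mid\emptyset)&\le\E\varphi(O_Z\cup J\mid\emptyset)+\cO(V/K)\\
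&\le\E_\nu\varphi(J\mid\emptyset)+\ip\gamma o+\cO(V/K)\\
&\le(\ell+1)\E_\nu\varphi(J\mid\emptyset)+\ip\gamma{o-x}+\cO(V/K)\\
&\le L\E_\mu\varphi(J\mid\emptyset)+\ip\gamma{o-x}+\cO(V/K).
\end{align*}

Substituting the four bounds into \eqref{eq:dual} gives $\alpha\E f(O)\le v+\ip g{o-x}+\cO(V/K)$, which proves (a). Part (b) follows from $0\le\gamma_u\le\bar\lambda V_0$, $|b^0_u|\le CV+kV_0$ and $|b^{z,r,i}_u|\le CV$.

\textbf{The associated set.} Let $r^*$ be Poisson with mean $(1+\eps)L$, and put $R^*=\tilde R(z^*)\cup J^{r^*}$, now with the exact distribution of $\theta$. The numbers of times that the different atoms of $\mu$ are drawn are independent. Hence $R^*$ is associated.

Chebyshev's inequality and $L\ge2/\eps^3$ give $\Pr[r^*<L]\le\eps$. Given $r^*\ge L$, Lemma~\ref{lem:lovasz}(c) shows that the draws after the first $L$ lose at most a fraction $r^*/(K\ell)$ of the value. So $\E f(R^*)\ge(1-2\eps)v-\eps V$ for large $K$.

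The marginals of $R^*$ are at most $x_u+1/K$ on $D$ and at most $(1+\eps)L\mar(\mu)$ on $Z$. Thus
\[
\mar(R^*)\le(1+2\eps)\bigl(x_D+\ell\mar(\mu)\bigr)\in(1+2\eps)^2P.
\]
Using an independent coin, let $R=R^*$ with probability $1-6\eps$ and $R=\emptyset$ otherwise. This set is associated and satisfies (c).
\end{proof}

\subsection{The Main Algorithm for Down-Closed Polytopes}

A general point of $P$ is not gapped, so we round it at $1/\eps$ different scales. Let $K_0=1$. For $j=1,\dots,1/\eps$, let $d_j+1=K_{j-1}/\eps$, and let $K_j>d_j+1$ be large enough for Lemma~\ref{lem:dir} with $d=d_j$. For $x\in P$ define
\[
x^{(j)}_u=\begin{cases}
x_u,&x_u\le1/K_j,\\
0,&1/K_j<x_u\le1/K_{j-1},\\
\text{the largest multiple of $\frac1{d_j+1}$ strictly below $x_u$},&x_u>1/K_{j-1}.
\end{cases}
\]
This point is $(d_j,K_j)$-gapped. Let $\kappa^{(j)}_u=x_u^{(j)}/x_u$, with $0/0=1$, and let $\odot$ denote the coordinatewise product.

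The outer loop is online linear optimization. The regularizer $\sum_u(x_u+\frac1n)\ln(x_u+\frac1n)$ has range $\cO(k\log n)$ on $P$ and is $\frac1{k+1}$-strongly convex in the $\ell_1$ norm. For any $T$ gain vectors with entries in $[-G,G]$, following the regularized leader therefore has regret $\cO(Gk\sqrt{T\log n})$ \cite[Chapter 5]{Haz16}.

We take $G=\cO_\eps(kV_0)$ from Lemma~\ref{lem:dir}(b). The regularizer is also $n$-smooth, so polynomially many Frank--Wolfe steps \cite{Jag13} find a point $x_t\in P$ within $\ell_1$ distance $\eps V_0/(2G)$ of the leader. These steps need no value queries. For some $T=\cO_\eps(k^4\log n)$ we obtain
\begin{equation}\label{eq:regret}
\frac1T\sum_{t=1}^T\ip{g_t}{o-x_t}\le\eps V_0\qquad\text{for all }o\in P.
\end{equation}

\begin{algorithm}[ht]
\caption{Main Algorithm for Down-Closed Polytopes}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input} $f,P,k,\eps$ and a splitter.
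\For{$t=1$ to $T$}
\State Compute the approximate regularized leader $x_t\in P$ for $g_1,\dots,g_{t-1}$.
\For{$j=1$ to $1/\eps$}
\State Run Algorithm~\ref{alg:dir} on $x_t^{(j)}$, obtaining a direction $g^{(j)}$.
\EndFor
\State $g_t\gets\eps\sum_j\kappa^{(j)}\odot g^{(j)}$, where $\kappa^{(j)}$ is computed at $x_t$.
\EndFor
\State \Return the description of the associated set $R$ from the call with the largest $v$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:main}
Algorithm~\ref{alg:main} returns an associated set $R$ with $\mar(R)\in(1-2\eps)P$. For every random set $O$ with $\mar(O)\in P$ and $|O|\le k$ almost surely,
\[ \E f(R)\ge\chi\E f(O)-9\eps V. \]
\end{lemma}
\begin{proof}
Fix $t$ and let $o=\mar(O)$. Form $O^{(j)}$ by keeping each $u\in O$ independently with probability $\kappa_u^{(j)}$. Then $\mar(O^{(j)})\in P$ and $\mar(O^{(j)})-x_t^{(j)}=\kappa^{(j)}\odot(o-x_t)$.

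For each $u$ we have $\kappa^{(j)}_u\ge1-\eps$ for all but at most one $j$. So for a uniformly random $j$, each element of $O$ is dropped with probability at most $2\eps$. Lemma~\ref{lem:lovasz}(c), applied to $S\mapsto f(O\setminus S)$, gives $\eps\sum_j\E f(O^{(j)})\ge(1-2\eps)\E f(O)$.

Let $v^*$ be the largest value of $v$. Averaging Lemma~\ref{lem:dir}(a) over $j$ gives
\[
\alpha(1-2\eps)\E f(O)\le v^*+\ip{g_t}{o-x_t}+\eps V.
\]
By \eqref{eq:regret}, $v^*\ge\alpha(1-2\eps)\E f(O)-2\eps V$. The claim now follows from Lemma~\ref{lem:dir}(c), since $\chi-\eps<\alpha<1/2$ and $\E f(O)\le V$.
\end{proof}

\begin{theorem}\label{thm:polytope}
Fix $\eps$. Given a value oracle for a non-negative submodular $f$ and a solvable down-closed polytope $P$ containing the unit vectors, one can deterministically find, in polynomial time, a point $y\in P$ with
\[ F(y)\ge(\chi-10\eps)V\ge(\chi-10\eps)\max_{x\in P}F(x). \]
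\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:main} with $k=n$ and with Algorithm~\ref{alg:split} as the splitter. Every $\mu_t$ has $\cO_\eps(n)$ atoms, and every expectation that is computed involves $\cO_\eps(1)$ draws. So each expectation is a sum of $n^{\cO_\eps(1)}$ terms, and the running time is polynomial.

Lemmas~\ref{lem:assoc} and~\ref{lem:main} give $F(\mar(R))\ge(\chi-9\eps)V$. We never need to evaluate $\E f(R)$. The marginals of $R$ have a closed form on $Z$, and on $D$ they can be approximated using Lemma~\ref{lem:space}. Return any $y\ge\zero$ with $\mar(R)-(\eps/n)\one\le y\le\mar(R)$. This loses at most $\eps V_0$.
\end{proof}

\section{Deterministic Approximation for Matroid, Packing and Knapsack Constraints}\label{sec:sets}

We now turn the fractional solution into a set. Let $\cM$ be a loopless matroid of rank at most $k$, scale the rows so that $b=\one$, and put $P=\{x\in P(\cM):Ax\le\one\}$. Until Section~\ref{sec:knapsack} we assume
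\begin{equation}\label{eq:wide}
\sum_ie^{-\eps^2W_i}\le\eps .
\end{equation}
This holds when there are no rows, and also when $W\ge\eps^{-2}\ln(m/\eps)$. It implies $W_i\ge\eps^{-2}$, so $P$ contains the unit vectors. Rows with $W_i\ge n$ are redundant and are deleted. Separation over $P(\cM)$, and finding the first tight set along a line, reduce to submodular minimization \cite{Sch03}. In particular $P$ is solvable.

We assume that we know a number $\hat V\in[V,2V]$. To justify this, try the $\cO(\log k)$ relevant values of the form $2^jV_0$, stop any run that exceeds the bounds proved below, and keep the best feasible output.

\subsection{A Splitter with Constant Support}

Rounding requires accurate expectations over $R$, so we need a splitter with few atoms. Let $x$ be $(d,K)$-gapped. The polytope $K\cdot P(\cM)$ is an integral polymatroid, and $Kx_D$ is an integer point in it. Contracting this point and truncating to the unit cube shows that
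\[
\{y\in[0,1]^Z:x_D+y/K\in P(\cM)\}
\]
is the polytope of a matroid $\cM'$ on $Z$ \cite[Chapter 44]{Sch03}. This is the capacity reservation of \cite{CGLSZ27}. The rank of $\cM'$ is at most $Kk$, and $Kx_Z\in P(\cM')$.

The splitter keeps disjoint sets $T_1,\dots,T_{K\ell}$ whose union $T$ is independent in $\cM'$. The packing rows enter through a penalty. Put $\beta=\eps/5$, $\Lambda_i=\beta KW_i$ and $y_i(T)=A_i(x_D+\one_T/K)$, and define
\[
\Psi(T)=\hat V\sum_ie^{\Lambda_i(y_i(T)-1-\eps)},\qquad\Upsilon=\sum_{j=1}^{K\ell}\varphi(T_j\mid\emptyset)-\Psi(T).
\]
A \emph{move} removes at most one element from $T$ and then inserts at most one unused element, possibly the same one, into some $T_j$. It must keep $T$ independent.

\begin{algorithm}[ht]
\caption{Penalized Local Split}\label{alg:local}
\begin{algorithmic}[1]
\State \textbf{Input} $x,\varphi$. Set $T_1,\dots,T_{K\ell}\gets\emptyset$.
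\While{some move increases $\Upsilon$ by more than $\hat V/(Kk)$}
\State Perform it.
\EndWhile
\State \Return the uniform distribution $\nu$ on $T_1,\dots,T_{K\ell}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:local}
Under \eqref{eq:wide}, Algorithm~\ref{alg:local} is a splitter. For fixed $K$ and $\ell$, it runs in polynomial time and evaluates $\varphi$ at $\cO(nk^2)$ sets.
\end{lemma}
\begin{proof}
Assume $K\ge20$. We first show by induction that $y_i(T)\le1+2\eps$ throughout. Initially $y_i\le1$ and $\Upsilon=-\Psi(\emptyset)\ge-\hat V$. After a move we certainly have $y_i\le2$, so $\one_T/K\in2P$ and $\sum_j\varphi(T_j)\le K\ell V$. Since $\Upsilon$ has only increased, $\Psi(T)\le(K\ell+1)\hat V$. Therefore
\[
y_i(T)\le1+\eps+\frac{\ln(K\ell+1)}{\beta K}\le1+2\eps
\]
for large $K$. As $\ell\mar(\nu)=\one_T/K$, this proves (S1). It also shows that $\Upsilon\le K\ell\hat V$. So there are $\cO(k)$ moves, each chosen among $\cO(nk)$ possibilities.

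For (S2), consider the final state. Define
\[
c_u=\frac{\hat V}K\sum_i\Lambda_iA_{iu}e^{\Lambda_i(y_i-1-\eps)}\quad(u\in Z),\qquad\delta_w=\varphi(w\mid T_j-w)\quad(w\in T_j).
\]
We have $\Lambda_iA_{iu}/K\le\beta$, and $e^{s-t}-1\le(1+\beta)s-(1-\beta)t$ for $s,t\in[0,\beta]$. So removing $w$ and inserting $u$ raises $\Psi$ by at most $(1+\beta)c_u-(1-\beta)c_w$. If $\gamma_u>0$, some $T_j$ not containing $u$ has $\varphi(u\mid T_j)\ge\gamma_u$, and removing $w$ cannot lower this marginal value. Whenever such a move is allowed, termination gives
\begin{equation}\label{eq:move}
\gamma_u-(1+\beta)c_u\le\delta_w-(1-\beta)c_w+\hat V/(Kk).
\end{equation}
For a pure insertion or a pure removal, the terms of the missing element are omitted.

Let $I$ be independent in $\cM'$. Extend $I$ and $T$ to bases and take an exchange bijection that fixes their common elements \cite[Corollary 39.12a]{Sch03}. It gives each $u\in I$ an allowed move inserting $u$, and each $w\in T$ is removed by at most one of these moves. Sum \eqref{eq:move} over the moves with $\gamma_u>0$ and over the pure removals of all remaining $w\in T$. There are at most $2Kk$ terms, and $\sum_{w\in T_j}\delta_w\le\varphi(T_j\mid\emptyset)$. Hence
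\[
\gamma(I)\le\sum_j\varphi(T_j\mid\emptyset)+(1+\beta)c(I)-(1-\beta)c(T)+2\hat V .
\]
Average this over a convex decomposition of $Kx_Z$ into independent sets. Using $A_ix\le1$, we obtain
\[
K\ip\gamma x\le K\ell\E_\nu\varphi(J\mid\emptyset)+2\hat V+\hat V\sum_i\Lambda_ie^{\Lambda_i(y_i-1-\eps)}\bigl(1+\beta-(1-\beta)y_i\bigr).
\]
A row with $y_i\ge1+\eps/2$ contributes a non-positive term to the last sum. Any other row contributes at most
\[
2\Lambda_ie^{-\eps\Lambda_i/2}\le(8/\eps)e^{-\eps\Lambda_i/4}\le(8/\eps)e^{-\eps^2W_i}.
\]
By \eqref{eq:wide} the sum is at most $8$. Dividing by $K$ and using $\hat V\le2V$ proves (S2).
\end{proof}

\subsection{Rounding an Associated Set}

Pipage rounding needs the two elements that it moves to be independent of the rest. By Lemma~\ref{lem:assoc}, we can make them so at no loss. The order of the steps ensures that few such elements are fractional at any one time.

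\begin{lemma}\label{lem:round}
Assume \eqref{eq:wide}. Let $R$ be associated, with $\mar(R)\in(1-2\eps)P$ and $\E f(R)>3\eps V$. Then some feasible set $S$ has $f(S)\ge\E f(R)-3\eps V$. If $R$ is returned by Algorithm~\ref{alg:main} with the splitter of Algorithm~\ref{alg:local}, such a set can be found in polynomial time with $k^{\cO_\eps(1)}$ value queries.
\end{lemma}
\begin{proof}
Discard the elements that never occur in $R$, and let $y=\mar(R)$. Add $k$ free dummy elements that affect neither $f$ nor $A$, and truncate the matroid to rank $k$. Let each dummy join $R$ independently with probability $1-\|y\|_1/k$. The extended $y$ lies in the base polytope. Let $n'$ be the size of the new ground set.

We maintain $y$ and a set $Y$ of \emph{released} elements, initially empty. Only released coordinates of $y$ change. Define
\begin{align*}
\Theta(y)&=\sum_ie^{-\eps W_i}\prod_u\bigl(1+y_u(e^{\eps W_iA_{iu}}-1)\bigr),\\
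\Gamma&=\E f\bigl((R\setminus Y)\cup\mathsf R(y_Y)\bigr)-\hat V\,\Theta(y).
\end{align*}
Since $\eps W_iA_{iu}\le\eps$ and $A_iy\le1-2\eps$, initially
\[
\Theta(y)\le\sum_i\exp\bigl(\eps W_i((1+\eps)(1-2\eps)-1)\bigr)\le\sum_ie^{-\eps^2W_i}\le\eps.
\]
So $\Gamma\ge\E f(R)-2\eps V$ at the start. Releasing an element does not decrease $\Gamma$, by Lemma~\ref{lem:assoc}. For released $u$ and $w$, the first term of $\Gamma$ is convex along $e_u-e_w$ by submodularity, and $\Theta$ is concave along this direction. Hence $\Gamma$ is convex along it.

We round recursively. A call receives a minor on a ground set $X$ with at most one released element, such that $y_X$ lies in the base polytope of the minor. If $|X|=1$, the coordinate is integral and the call returns. Otherwise it does the following.
\begin{enumerate}
\item Release elements until exactly two elements $u,w\in X$ are released.
\item Move $y$ along $\pm(e_u-e_w)$, within this base polytope, to the endpoint with the larger $\Gamma$.
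\item At that endpoint some tight set $X'$ contains exactly one of $u,w$. Recurse on the restriction to $X'$ and on the contraction by $X'$, taking the smaller ground set first.
\end{enumerate}
Both recursive calls meet the entry condition, and bases of the two minors combine to a base. After $n'-1$ moves all elements are released and $y$ is the indicator of a base. Let $S$ be this base without the dummies. Then
\begin{equation}\label{eq:final}
f(S)-\hat V\,\Theta(\one_S)\ge\E f(R)-3\eps V>0,
\end{equation}
even if inexact comparisons lose $\eps V$ in total.

Suppose $t=\max_iA_i\one_S>1$, attained in row $i$. Then $\one_S\in tP$, so $f(S)\le tV$ by \eqref{eq:scale}. Also $\Theta(\one_S)\ge e^{\eps W_i(t-1)}\ge t$. This contradicts \eqref{eq:final}. So $S$ is feasible and has the stated value.

It remains to bound the cost. Apart from the current pair, each released fractional element belongs to a postponed larger sibling call. There are thus at most $\log_2n'+2$ of them, and $\mathsf R(y_Y)$ has $\cO(n')$ outcomes. If $R$ comes from Algorithms~\ref{alg:main} and~\ref{alg:local}, then $|D|=\cO_\eps(k)$, and $\mu$ has $\cO_\eps(1)$ atoms, each of size $\cO_\eps(k)$. So $n'=\cO_\eps(k)$, and $J^{r^*}$ has $\cO_\eps(1)$ outcomes.

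All values of $f$ on this ground set are at most $(n'+1)V$. Use Lemma~\ref{lem:space} with $\zeta=\eps/(4(n'+1)^2)$. Each evaluation of $\Gamma$ then takes $k^{\cO_\eps(1)}$ queries, and all comparisons together lose at most $\eps V$.
\end{proof}

\begin{theorem}\label{thm:wide}
Fix $\eps$. For a matroid of rank at most $k$, where $k\ge2$, together with any packing constraints satisfying \eqref{eq:wide}, there is a deterministic polynomial-time $(\chi-36\eps)$-approximation algorithm that uses $k^{\cO_\eps(1)}n\log n$ value queries.
\end{theorem}
\begin{proof}
Delete the loops. We first compare $V$ with the optimum $\OPT$ over feasible sets. Lemma~\ref{lem:main} with $n$ in place of $k$, followed by the existence part of Lemma~\ref{lem:round}, gives $\OPT\ge(\chi-12\eps)V\ge V/3$.

Now run Algorithm~\ref{alg:main} with the rank bound $k$ and the splitter of Algorithm~\ref{alg:local}. Apply Lemma~\ref{lem:main} with $O$ an optimal set. This gives $\E f(R)\ge\chi\OPT-9\eps V>3\eps V$. Lemma~\ref{lem:round} then finds a feasible set of value at least $\chi\OPT-12\eps V\ge(\chi-36\eps)\OPT$.

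There are $\cO_\eps(k^4\log n)$ calls to Algorithm~\ref{alg:dir}, and by Lemma~\ref{lem:local} each computes $\cO_\eps(nk^2)$ expectations. Every $\mu_t$ has $\cO_\eps(1)$ atoms and $|D|=\cO_\eps(k)$, so one expectation costs $k^{\cO_\eps(1)}$ queries. The rounding and the guesses of $\hat V$ fit within the same bound.
\end{proof}

\subsection{Adding Knapsack Constraints}\label{sec:knapsack}

A fixed number of rows can be made wide by partial enumeration, as in \cite{CVZ10,KST13}. Condition \eqref{eq:wide} allows rows of different widths, so the knapsacks need only constant width, however large $m$ is.

\begin{theorem}\label{thm:all}
Fix $\eps$ and $m_0$. There is a deterministic polynomial-time $(\chi-37\eps)$-approximation algorithm for maximizing a non-negative submodular function subject simultaneously to a matroid, $m_0$ knapsacks, and $m$ packing constraints of width $W\ge4\eps^{-2}\ln m$.
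\end{theorem}
\begin{proof}
We may assume $m_0\ge1$. Let $W_0=\eps^{-2}\ln(2m_0/\eps)$ and $t=\lceil m_0W_0/\eps\rceil$. If $m<\max\{2/\eps,e^t\}$, then $m$ is bounded by a constant. In that case we declare all packing rows to be knapsacks and recompute $m_0$, $W_0$ and $t$. So either there are no packing rows, or $m\ge2/\eps$ and $W\ge2t$.

For each feasible set $E$ with $|E|\le t$, form a residual instance. Its objective is $S\mapsto f(E\cup S)$, which is non-negative and submodular. Its matroid is $\cM/E$, and its budgets are $b_i'=b_i-A_i\one_E$. Delete every element $u$ with $A_{iu}>b'_i/W_0$ for some knapsack $i$, and then drop all zero rows.

The knapsacks now have width at least $W_0$. The packing rows have $b_i'\ge b_i/2$, and hence width at least $2\eps^{-2}\ln m$. Each of the two groups contributes at most $\eps/2$ to the sum in \eqref{eq:wide}. Apply Theorem~\ref{thm:wide} to obtain a set $S_E$. Return the best of all sets $E$ and $E\cup S_E$.

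Let $O$ be optimal. If $|O|\le t$, it is enumerated. Otherwise order $O$ greedily by marginal value, and let $E$ consist of its first $t$ elements. Then $f(u\mid E)\le f(E)/t\le\OPT/t$ for all $u\in O\setminus E$. At most $m_0W_0$ elements of $O\setminus E$ are deleted. By submodularity, removing them from $O$ loses at most $m_0W_0\OPT/t\le\eps\,\OPT$. The residual optimum is therefore at least $(1-\eps)\OPT$, and $f(E\cup S_E)\ge(\chi-37\eps)\OPT$.
\end{proof}

\subsection{Tightness}

By \cite[Theorem 2 and Section 3]{CGLSZ27}, any fixed ratio above $\chi$ requires exponentially many queries, even for randomized algorithms. The hard instances there consist of a non-negative DR function and a partition matroid with a constant number of blocks, whose capacities are linear in $n$. The hidden good solution is integral, so restricting the function to $\{0,1\}^n$ gives a hard submodular instance.

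Such a partition matroid is also a packing system with a constant number of rows and width $\Omega(n)$. Thus $\chi$ is optimal in Theorems~\ref{thm:wide} and~\ref{thm:all}, even for packing constraints alone. Matroid polytopes admit lossless rounding \cite{CCPV11,CVZ10}, so it is optimal in Theorem~\ref{thm:polytope} as well.

\section{Conclusion and Future Work}\label{sec:end}

Deterministic algorithms attain the optimal randomized ratio, up to $\eps$, for the three constraints studied in \cite{SZZZ22}, for their intersection, and for the multilinear relaxation over solvable down-closed polytopes containing the unit vectors.

Our exponents depend on $\eps$, and the compactness argument in Lemma~\ref{lem:table} gives no explicit bound on them. For large rank, our query bound is consequently worse than the $\cO(n^2k^2)$ of \cite{SZZZ22}. We do not know whether the ratio $\chi-\eps$ can be reached deterministically with $\cO_\eps(n^c)$ queries for an absolute constant $c$. It would also be useful to round the associated set of Lemma~\ref{lem:main} for other polytopes, such as packing systems whose width is logarithmic only in the column sparsity.

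\begin{thebibliography}{99}\small
\bibitem{AUV26} M. Adamczyk, R. Ueltzen, and J. Vondr\'ak. Optimal universal sets for submodular functions. arXiv:2611.23637.
\bibitem{AD26} V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.
\bibitem{AL26} V. Aggarwal and Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545.
\bibitem{BF18} N. Buchbinder and M. Feldman. Deterministic algorithms for submodular maximization problems. \emph{ACM Trans. Algorithms}, 14(3), 2018.
\bibitem{BF24a} N. Buchbinder and M. Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. In \emph{STOC}, 2024.
\bibitem{BF24b} N. Buchbinder and M. Feldman. Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint. In \emph{FOCS}, 2024.
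\bibitem{BF25} N. Buchbinder and M. Feldman. Extending the extension: Deterministic algorithm for non-monotone submodular maximization. In \emph{STOC}, 2025.
\bibitem{BFNS14} N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. Submodular maximization with cardinality constraints. In \emph{SODA}, 2014.
\bibitem{CCPV11} G. C\u{a}linescu, C. Chekuri, M. P\'al, and J. Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.}, 40(6), 2011.
\bibitem{CVZ10} C. Chekuri, J. Vondr\'ak, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In \emph{FOCS}, 2010.
\bibitem{CGLSZ26} S. Chen, Y. Gao, K. Lin, X. Sun, and J. Zhang. Deterministic algorithm for non-monotone submodular maximization under matroid and knapsack constraints. arXiv:2603.11996.
\bibitem{CGLSZ27} S. Chen, Y. Gao, K. Lin, X. Sun, and J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.
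\bibitem{CLSZ26} S. Chen, K. Lin, X. Sun, and J. Zhang. A deterministic $0.401$-approximation for non-monotone submodular maximization under matroid constraints. arXiv:2610.16785.
\bibitem{CNPK24} Y. Chen, A. Nath, C. Peng, and A. Kuhnle. Discretely beyond $1/e$: Guided combinatorial algorithms for submodular maximization. In \emph{NeurIPS}, 2024.
\bibitem{EPW67} J. D. Esary, F. Proschan, and D. W. Walkup. Association of random variables, with applications. \emph{Ann. Math. Statist.}, 38(5), 1967.
\bibitem{FK26} M. Feldman and A. Kuhnle. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387.
\bibitem{FW14} Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. \emph{SIAM J. Comput.}, 43(2), 2014.
\bibitem{HO14} N. Harvey and N. Olver. Pipage rounding, pessimistic estimators and matrix concentration. In \emph{SODA}, 2014.
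\bibitem{Haz16} E. Hazan. Introduction to online convex optimization. \emph{Found. Trends Optim.}, 2(3--4), 2016.
\bibitem{Jag13} M. Jaggi. Revisiting Frank--Wolfe: Projection-free sparse convex optimization. In \emph{ICML}, 2013.
\bibitem{KST13} A. Kulik, H. Shachnai, and T. Tamir. Approximations for monotone and nonmonotone submodular maximization with knapsack constraints. \emph{Math. Oper. Res.}, 38(4), 2013.
\bibitem{Lov83} L. Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}. Springer, 1983.
\bibitem{MS00} A. M\"uller and M. Scarsini. Some remarks on the supermodular order. \emph{J. Multivariate Anal.}, 73(1), 2000.
\bibitem{Sch03} A. Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{SZZZ22} X. Sun, J. Zhang, S. Zhang, and Z. Zhang. Improved deterministic algorithms for non-monotone submodular maximization. arXiv:2208.14388.
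\end{thebibliography}

\end{document}
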